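\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}

\title{Near-minimum effort contraction of signed networks\\ via semidefinite balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We design local gains that make a network of $m$ subsystems contracting, and bound how far their effort is from the minimum. The network is modeled, in Euclidean local norms, by bounds on the local matrix measures, a linear coupling with arbitrary signs, and norm-bounded nonlinear channels. The design is a convex program that amounts to balancing a signed matrix, and it extends the Metzler design of Ofir, Bullo and Margaliot. The effort it spends on the coupling is within a factor $4\ln(2\chi+2)$ of the least that any hierarchical norm certifies for the model, where $\chi$ is the chromatic number of the network. If every subsystem has dimension at least two, the same factor holds against all constant gains that work for the whole model, whatever the contraction metric. The design can lose a factor of order $\ln m$, and approximating the minimum effort within any constant factor is NP-hard.
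\end{abstract}

\section{Introduction}
A large network can often be stabilized by adding damping at its nodes. Damping is costly, so one would like to know how much is needed and where to put it. The answer depends on the signs of the interactions, since excitation and inhibition may cancel.

Contraction is a natural design goal in this setting. It makes all trajectories approach each other exponentially, and it yields entrainment to periodic inputs~\cite{LS}. For networks it is usually established in a \emph{hierarchical} norm, that is, a monotonic norm of the vector of local norms~\cite{Strom,Russo}. Building on~\cite{Ma}, Ofir, Bullo and Margaliot~\cite{OBM} bounded the Jacobian by a constant Metzler matrix, and found the cheapest gains that stabilize this majorant by matrix balancing.

Their gains are feasible for the original minimum effort problem, and optimal when the subsystems are scalar and the majorant is itself a value of the Jacobian. In general no bound on the excess cost is given, and the excess can be arbitrarily large because the majorant ignores signs. Later work provides contraction tests that exploit signs, based on linear matrix inequalities~\cite{Gokhale} or on non-monotonic norms~\cite{OM1,OM2}. To our knowledge, these have not led to an efficient design with a guarantee on the effort.

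This paper gives such a design for the model in Section~\ref{sec:problem}. The model uses Euclidean local norms, and covers every network whose majorant in these norms is finite. There are three results.
\begin{enumerate}
\item The gains and a weighted Euclidean norm can be selected together by a convex program, whose optimality condition is that a \emph{signed} matrix is balanced. When only the majorant is known this is the design of~\cite{OBM} (Thm.~\ref{thm:design}).
\item The effort spent on the coupling is within a factor $O(\ln\chi)$ of the least that any hierarchical norm certifies for the model. For subsystems of dimension at least two, the comparison extends to all constant gains that work for the whole model (Thm.~\ref{thm:main}). In this worst-case sense it limits what can be gained from time- and state-dependent norms, a direction proposed in~\cite{OBM}.
\item A loss of order $\ln m$ does occur, and no polynomial-time method achieves a constant factor unless P${}={}$NP (Thm.~\ref{thm:limits}).
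\end{enumerate}

The proofs draw on several known ideas. Our convexity result is an analogue of the convexity of $\|e^{D}Ae^{-D}\|$ in the diagonal matrix $D$~\cite{SO}. The lower bound on the effort combines a theorem of the alternative, of the kind used for diagonal stability~\cite{BBP,Kra}, with the Grothendieck inequality for graphs~\cite{AMMN}. It also averages over isometries, as is done with sign matrices in~\cite[Lemma~5]{OM2}. For \emph{operator norms} on Banach lattices, Grothendieck's inequality is known to produce weighted Euclidean norms at a constant loss (see~\cite{JJ,Pisier}). Thm.~\ref{thm:limits} shows that matrix measures behave differently.

Throughout, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ and $\mu_2$ are the matrix norm and matrix measure that it induces. The spectral abscissa of $Z$ is $\alpha(Z)$, and $\sym Z:=(Z+Z^T)/2$. We write $\preceq$ for the semidefinite order, $e_i$ for the standard basis vectors, and $\one$ for a vector of ones. A real square matrix $N$ is \emph{balanced} if $N\one=N^T\one$. Every matrix measure $\mu$ is convex and subadditive, and satisfies $\alpha\le\mu$. A norm is monotonic if and only if it depends only on the absolute values of the entries~\cite{BSW}.

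\section{Problem formulation}\label{sec:problem}
We study the network
\begin{equation}\label{eq:net}
\dot x^i=f^i(t,x)-v_ix^i,\qquad i=1,\dots,m,
\end{equation}
where $m\ge2$, $x^i$ ranges over a convex subset of $\R^{n_i}$, and $f$ is $C^1$. Let $n:=\sum_in_i$ and $J:=\partial f/\partial x$. Superscripts denote blocks, and $E_i\in\R^{n\times n_i}$ is defined by $E_i^Tx=x^i$. For $r\in\R^m$ put $[r]:=\sum_ir_iE_iE_i^T$. Given a rate $\eta>0$ and weights $w\in\R^m_{>0}$, the minimum effort problem is
\begin{equation}\label{eq:problem}
\inf_{v,\,\mu}\; w^Tv\quad\text{s.t.}\quad \mu(J(t,x)-[v])\le-\eta\ \text{ for all }t,x.
\end{equation}
A \emph{hierarchical norm} is a monotonic norm of $(|x^1|,\dots,|x^m|)$. For scalar subsystems these are exactly the monotonic norms.

We assume that $J(t,x)$ always lies in the set $\mathcal J$ of matrices
\begin{equation}\label{eq:model}
G+W(\Delta),\qquad W(\Delta):=A+\sum_{k=1}^pB_k\Delta_kE_{s(k)}^T,
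\end{equation}
where $G$ is block diagonal with $\mu_2(G^{ii})\le c_i$, and $\Delta$ is \emph{admissible}, meaning that $\|\Delta_k\|\le1$ for all $k$. The data are the local bounds $c\in\R^m$, a linear coupling $A$ with $A^{ii}=0$, and $p\ge0$ channels. Channel $k$ reads subsystem $s(k)$, and feeds the others through a matrix $B_k\ne0$ with $B_k^{s(k)}=0$, where $B_k^i:=E_i^TB_k$. We call $\mathcal J$ the \emph{model}. Three instances are the following.
\begin{enumerate}
\item[(a)] \emph{Majorant only.} Let $\hat J_{ii}:=\sup_{t,x}\mu_2(J^{ii})$ and $\hat J_{ij}:=\sup_{t,x}\|J^{ij}\|$, $i\ne j$, be finite. Take $c_i=\hat J_{ii}$, $A=0$, and one channel with $B_k=\hat J_{ij}E_i$ and $s(k)=j$ for each $i\ne j$ with $\hat J_{ij}>0$.
\item[(b)] \emph{Linear coupling.} For scalar subsystems with $f^i=\phi_i(x_i)+\sum_{j\ne i}a_{ij}x_j$, take $c_i=\sup\phi_i'$ and $p=0$.
\item[(c)] \emph{Hopfield networks.} Let $f^i=-x_i+\sum_{j\neq i}z_{ij}\phi_j(x_j)$, with $\inf\phi_j'=0$ and $\sup\phi_j'=1$, and let $Z=(z_{ij})$ have zero diagonal. Take $c=-\one$, $A=Z/2$, $B_j=Ze_j/2$ and $s(j)=j$.
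\end{enumerate}
The model is \emph{attained} by $f$ if every $[c]+W(\Delta)$, with $\Delta$ admissible, lies in the closed convex hull of the Jacobians of $f$. This holds in (b) and (c).

The graph of the model has an arc $j\to i$ if $A^{ij}\neq0$, or if $B_k^i\ne0$ for some $k$ with $s(k)=j$. Let $\chi$ be its chromatic number, ignoring directions, and define
\begin{equation}\label{eq:K}
K:=\begin{cases}1.783,&\chi\le2,\\ 4\ln(2\chi+2),&\chi\ge3.\end{cases}
\end{equation}
Thus $K=O(\ln m)$, and $K=O(1)$ for planar or bounded-degree graphs. The isolated subsystems require the gains $v^0:=c+\eta\one$, so $w^T(v-v^0)$ is the effort spent on the coupling.

Section~\ref{sec:prelim} collects the tools we need, Section~\ref{sec:main} contains the results, and Section~\ref{sec:app} treats a neuronal network.

\section{Preliminaries}\label{sec:prelim}
\subsection{Design based on a Metzler majorant}
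For a Metzler matrix $H\in\R^{m\times m}$ let
\[
\operatorname{bal}(H):=\inf_{d\in\R^m_{>0}}\sum_{i\ne j}w_iH_{ij}d_j/d_i .
\]
\begin{Theorem}[{\cite[Thms.~2--4]{OBM}}]\label{thm:obm}
Let $\hat J$ be irreducible. There is a $d\in\R^m_{>0}$ for which the matrix $(w_i\hat J_{ij}d_j/d_i)$ is balanced. The gains $v_i=\eta+(\hat Jd)_i/d_i$ are the unique minimizer of $w^Tv$ subject to $\alpha(\hat J-\diag(v))\le-\eta$. They cost $w^Tv^0+\operatorname{bal}(\hat J)$, with $c_i=\hat J_{ii}$, and they are feasible for~\eqref{eq:problem}.
\end{Theorem}
Ref.~\cite{OBM} allows arbitrary local norms, and assumes $v^0\ge0$ to make the gains positive.

\subsection{Rounding vectors to signs}
The next result is the Grothendieck inequality for graphs~\cite{AMMN}. We recall the truncation argument in order to get an explicit constant.

\begin{Lemma}\label{lem:round}
Attach a unit vector $\gamma_a$ to each vertex $a$ of a finite $\chi$-colorable graph. There are random signs $\epsilon_a\in\{-1,1\}$ such that $\E\epsilon_a\epsilon_b=\gamma_a^T\gamma_b/K$ for every edge $ab$.
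\end{Lemma}
\begin{proof}
For $\chi\le2$ this is Grothendieck's inequality with Krivine's constant~\cite{Krivine}. Let $\chi\ge3$, and consider two compact convex sets of vectors indexed by the edges. The set $\mathcal E$ consists of the inner products of vectors of length at most one. Adding orthogonal components, we may take these to be unit vectors. The set $\mathcal C$ consists of the correlations of random signs. By conditionally independent rounding, it contains the correlations of all $[-1,1]$-valued random variables.

Put $\delta:=1/(2\chi+2)$ and $\ell:=\sqrt{2\ln(1/\delta)}$. Given $z\in\mathcal E$, take jointly Gaussian standard variables with $\E\xi_a\xi_b=z_{ab}$, and let $\bar\xi_a$ be $\xi_a$ clipped to $[-\ell,\ell]$. Write $\bar\xi_a=\theta\xi_a+\rho_a$, where
\[
\theta:=\E\xi_a\bar\xi_a=\Pr(|\xi_a|\le\ell)\ge1-\delta .
\]
Then $\rho_a$ is uncorrelated with every $\xi_b$, and $\E\rho_a^2\le\E(\bar\xi_a-\xi_a)^2\le e^{-\ell^2/2}=\delta$. Hence $\theta^2z_{ab}=\E\bar\xi_a\bar\xi_b-\E\rho_a\rho_b$.

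Mapping the colors to the vertices of a regular simplex gives unit vectors $\omega_a$ with $\omega_a^T\omega_b=-1/(\chi-1)$ on edges. So $-\E\rho_a\rho_b=(\chi-1)\E(\rho_a\omega_a)^T(\rho_b\omega_b)$, and therefore
$\theta^2\mathcal E\subseteq\ell^2\mathcal C+(\chi-1)\delta\,\mathcal E$.
Since $\theta^2-(\chi-1)\delta\ge1/2$, comparing support functions gives $\mathcal E\subseteq2\ell^2\mathcal C=K\mathcal C$.
\end{proof}

\subsection{Strong damping}
\begin{Lemma}\label{lem:damp}
Let $Z_{\mathcal I}$ be the principal submatrix of $Z\in\R^{n\times n}$ on an index set $\mathcal I$. Let $\Pi$ be diagonal, with zeros on $\mathcal I$ and ones elsewhere. Every eigenvalue of $Z_{\mathcal I}$ is a limit of eigenvalues of $Z-\gamma\Pi$ as $\gamma\to\infty$.
\end{Lemma}
\begin{proof}
The polynomial $\gamma^{|\mathcal I|-n}\det(\lambda I-Z+\gamma\Pi)$ converges to $\det(\lambda I-Z_{\mathcal I})$, so Hurwitz's theorem applies.
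\end{proof}

\section{Main results}\label{sec:main}
We first describe the design, and then compare it with all competing gains. For $g\in\R^m$ and $h\in\R^p$ let
\[
\tilde A:=e^{[g]}Ae^{-[g]},\qquad \tilde B_k:=e^{-g_{s(k)}}e^{[g]}B_k,
\]
and define the symmetric matrix
\[
M(g,h):=\sym\tilde A+\frac12\sum_k\big(e^{-h_k}\tilde B_k\tilde B_k^T+e^{h_k}E_{s(k)}E_{s(k)}^T\big).
\]
The following is the usual multiplier bound.

\begin{Proposition}\label{prop:feas}
If $M(g,h)\preceq[r]$, then $r\ge0$ and $\mu(J-[v^0+r])\le-\eta$ for all $J\in\mathcal J$, where $\mu$ is induced by the hierarchical norm $|e^{[g]}x|$.
\end{Proposition}
\begin{proof}
The diagonal blocks of $M$ are positive semidefinite, so $r\geq 0$. Next, $e^{[g]}Je^{-[g]}=G+\tilde A+\sum_k\tilde B_k\Delta_kE_{s(k)}^T$, and
\[
2x^T\tilde B_k\Delta_kx^{s(k)}\le e^{-h_k}|\tilde B_k^Tx|^2+e^{h_k}|x^{s(k)}|^2.
\]
Hence $\sym(e^{[g]}Je^{-[g]})\preceq[c]+M\preceq[c+r]$.
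\end{proof}

In the standard Lyapunov variables this condition is bilinear in the gains and the weights. In logarithmic variables it is convex, although the entries of $M$ need not be convex.

\begin{Proposition}\label{prop:convex}
The function $\lambda_{\max}(M(g,h)-[r])$ is jointly convex in $(g,h,r)$.
\end{Proposition}
\begin{proof}
Let $(g,h,r)$ be an affine function of $\theta\in\R$, and let $\lambda(\theta)$ be the resulting eigenvalue. Extend the affine function to complex $\zeta$, and write $\theta=\operatorname{Re}\zeta$. For a unit vector $x\in\mathbb C^n$ put
\begin{align*}
\psi_x(\zeta):={}&\operatorname{Re}\,x^*\big(\tilde A(\zeta)-[r(\zeta)]\big)x\\
&+\frac12\sum_k\Big(|e^{-h_k(\zeta)/2}x^*\tilde B_k(\zeta)|^2+|e^{h_k(\zeta)/2}x^{s(k)}|^2\Big).
\end{align*}
Each term is the real part or the squared norm of a holomorphic function, so $\psi_x$ is subharmonic. We have $e^{[g(\zeta)]}=Ue^{[g(\theta)]}$, with $U$ unitary and scalar on each block. With $y:=U^*x$ this gives $\psi_x(\zeta)=y^*(M(\theta)-[r(\theta)])y$. Thus $\max_x\psi_x(\zeta)=\lambda(\theta)$. A continuous supremum of subharmonic functions is subharmonic, and a subharmonic function that depends only on $\operatorname{Re}\zeta$ is convex.
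\end{proof}

The cheapest $r$ for given $(g,h)$ solves a semidefinite program:
\begin{align}
F(g,h)&:=\min\{w^Tr: M(g,h)\preceq[r]\}\label{eq:primal}\\
&=\max\{\tr(M(g,h)X):X\succeq0,\ \tr X^{ii}=w_i\}.\label{eq:dual}
\end{align}
Both programs are strictly feasible, so their values agree and are attained. For scalar subsystems and $w=\one$, \eqref{eq:dual} has the form of the MAX-CUT relaxation~\cite{GW}. Let $F^*:=\inf_{g,h}F(g,h)$. To each $X$ we associate the signed matrix $N\in\R^{m\times m}$ with entries
\[
N_{ij}:=\tr(\tilde A^{ij}X^{ji})+\sum_{k:\,s(k)=j}e^{-h_k}\tr(E_i^T\tilde B_k\tilde B_k^TXE_i).
\]

\begin{Theorem}\label{thm:design}
For the model~\eqref{eq:model}, the function $F$ is convex, and:
\begin{enumerate}
\item $(g,h)$ minimizes $F$ if and only if there is a maximizer $X$ in~\eqref{eq:dual} such that $N$ is balanced and $\tr(\tilde B_k^TX\tilde B_k)=e^{2h_k}w_{s(k)}$ for all $k$. In this case
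\begin{equation}\label{eq:vstar}
v^*:=v^0+(\diag(w))^{-1}N\one
\end{equation}
is feasible for~\eqref{eq:problem}, $v^*\ge v^0$, and $w^T(v^*-v^0)=F^*$.
\item If the graph is strongly connected, a minimizer exists. If also the data are rational, a triple $(g,h,r)$ with $M(g,h)\preceq[r]$ and $w^Tr\le F^*+\delta$ can be computed in time polynomial in the input length and $\log(1/\delta)$.
\item $F^*\le\operatorname{bal}(H)$, where $H_{ij}:=\|A^{ij}\|+\sum_{k:\,s(k)=j}\|B_k^i\|$.
\end{enumerate}
\end{Theorem}
\begin{proof}
By Prop.~\ref{prop:convex}, the constraint in~\eqref{eq:primal} defines a convex set of triples $(g,h,r)$. Hence $F$ is convex.

Let $\varphi_X(g,h):=\tr(M(g,h)X)$. Differentiation gives
\begin{align*}
\nabla_g\varphi_X&=N\one-N^T\one,\\
2\,\partial\varphi_X/\partial h_k&=e^{h_k}w_{s(k)}-e^{-h_k}\tr(\tilde B_k^TX\tilde B_k).
\end{align*}
By Danskin's theorem, the directional derivative of $F$ is the support function of the set of gradients $\nabla\varphi_X$ over the maximizers $X$. This set is compact and convex, so it is the subdifferential of $F$. This proves the optimality condition. If $r$ solves~\eqref{eq:primal} then $([r]-M)X=0$. Under the optimality condition, the trace of the $i$th diagonal block of this identity gives
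\[
w_ir_i=\tfrac12(N\one+N^T\one)_i=(N\one)_i .
\]
Prop.~\ref{prop:feas} now yields statement~1).

For statement~2), suppose that $M(g,h)\preceq[r]$ and $w^Tr\le F(0,0)$. Then $0\le r_i\le\rho:=F(0,0)/\min_jw_j$. The diagonal blocks of $M$ give
\[
e^{h_k}\le2\rho,\qquad e^{2g_i-2g_{s(k)}-h_k}\|B_k^i\|^2\le2\rho .
\]
Also, $\sym\tilde A\preceq\rho I$ and $\tilde A^{ii}=0$ give $\|\tilde A^{ij}+(\tilde A^{ji})^T\|\le2\rho$. So $e^{g_i-g_j}\|A^{ij}\|\le2\rho+\|A^{ji}\|$ whenever $g_i\ge g_j$. Thus $g_i-g_j$ is bounded above on every arc $j\to i$. We may normalize $g_1=0$, and strong connectivity then confines $g$, and hence $h$, to a box with sides polynomial in the input length. In particular, a minimizer exists.

On this box, with $0\le r_i\le\rho$, the convex function $w^Tr+(w^T\one)\lambda_{\max}(M-[r])$ has minimum $F^*$, and it can be evaluated to any precision in polynomial time. The ellipsoid method~\cite[Ch.~4]{GLS} minimizes it to within $\delta/2$. Adding to each $r_i$ a close rational upper bound on $\lambda_{\max}(M-[r])$ gives the required triple.

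For statement~3), fix $d\in\R^m_{>0}$ and let $e^{g_i}:=\sqrt{w_i}/d_i$. Put $\beta_k:=\sum_i\|\tilde B_k^i\|\sqrt{w_i}$ and $e^{h_k}:=\beta_k/\sqrt{w_{s(k)}}$. For $X$ feasible in~\eqref{eq:dual}, the Cauchy--Schwarz inequality gives $\tr(\tilde A^{ij}X^{ji})\le\|\tilde A^{ij}\|\sqrt{w_iw_j}$ and $\tr(\tilde B_k^TX\tilde B_k)\le\beta_k^2$. Summing, $F(g,h)\le\sum_{i\ne j}w_iH_{ij}d_j/d_i$.
\end{proof}

Consider instance (a) with $\hat J$ irreducible. Then $H$ agrees with $\hat J$ off the diagonal. The model contains the matrix with diagonal blocks $c_iI$ and off-diagonal blocks $\hat J_{ij}e_1e_1^T$, so $\alpha(\hat J-\diag(v^*))\le-\eta$. By statement~3) and the uniqueness in Thm.~\ref{thm:obm}, \eqref{eq:vstar} is exactly the design of~\cite{OBM}. With more information, it can be much cheaper.

\begin{Example}
In instance (c), taking $g=0$ and $e^{h_k}=\|Z\|/2$ gives $M\preceq\|Z\|I$, so $F^*\le\|Z\|\,w^T\one$. Let $w=\one$, and let the off-diagonal entries of $Z$ be independent uniform signs. With high probability $F^*=O(m^{3/2})$, whereas $\operatorname{bal}(\hat J)=m(m-1)$.
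\end{Example}

We turn to lower bounds on the effort. The next result shows that for cheap gains some average of locally rotated Jacobians is unstable.

\begin{Proposition}\label{prop:cert}
Let $r\in\R^m$ satisfy $Kw^Tr<F^*$. There are a diagonal matrix $\Gamma\succeq0$ and a finitely supported random pair $(Q,\Delta)$ such that
\begin{equation}\label{eq:cert}
\alpha\big(\E[Q^TW(\Delta)Q]-[r]-\Gamma\big)>0 .
\end{equation}
Here $\Delta$ is admissible, and $Q$ is block diagonal and orthogonal, with $\det Q^{ii}=1$ whenever $n_i\ge2$.
\end{Proposition}
\begin{proof}
Choose $\varepsilon>0$ such that $\rho:=K(r+\varepsilon\one)$ satisfies $w^T\rho<F^*$. For $x\in\R^n$ and channel signals $z=(z^1,\dots,z^p)$, define
\begin{align*}
\phi_i(x,z)&:=(x^i)^TE_i^T\Big(Ax+\sum_kB_kz^k\Big),\\
\psi_k(x,z)&:=|x^{s(k)}|^2-|z^k|^2 .
\end{align*}
We claim that some finitely supported random unit vector $(x,z)$ satisfies
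\begin{equation}\label{eq:alt}
\E\phi_i\ge\rho_i\E|x^i|^2,\qquad\E\psi_k\ge0,\qquad\text{for all }i,k .
\end{equation}
Otherwise, separating the compact convex set of these moments from the nonnegative orthant gives $\pi,\nu\ge0$ such that the quadratic form
\[
\sum_i\pi_i(\phi_i-\rho_i|x^i|^2)+\sum_k\nu_k\psi_k
\]
is negative definite. After a small perturbation all $\pi_i$ and $\nu_k$ are positive. Put $e^{2g_i}:=\pi_i$, $e^{h_k}:=2\nu_k/\pi_{s(k)}$ and $\tilde x:=e^{[g]}x$. The maximum of the form over $z$ equals $\tilde x^T(M(g,h)-[\rho])\tilde x$. So $M(g,h)\preceq[\rho]$, contradicting $w^T\rho<F^*$.

Let $\sigma_i:=(\E|x^i|^2)^{1/2}$. These are not all zero, since otherwise~\eqref{eq:alt} would force $z=0$ as well. Assign the scalar entries of $x^i$ to node $i$, and those of $z^k$ to node $s(k)$. Join two entries if their nodes are adjacent. This graph is $\chi$-colorable.

Regard each entry $\xi$ as a vector in $L^2$, and apply Lemma~\ref{lem:round} to the normalized entries, using any unit vector for a zero entry. Replace $\xi$ by $(\E\xi^2)^{1/2}\epsilon_\xi$, and call the result $(\hat x,\hat z)$. For every outcome,
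\[
|\hat x^i|=\sigma_i,\qquad|\hat z^k|\le\sigma_{s(k)} .
\]
Since $A^{ii}=0$ and $B_k^{s(k)}=0$, the form $\phi_i$ contains only products of adjacent entries. Therefore
\begin{equation}\label{eq:rounded}
\E\phi_i(\hat x,\hat z)=\E\phi_i(x,z)/K\ge(r_i+\varepsilon)\sigma_i^2 .
\end{equation}

Define $y\in\R^n$ by $y^i:=\sigma_ie_1$. For each outcome choose an admissible $\Delta$ with $\Delta_k\hat x^{s(k)}=\hat z^k$, and a $Q$ as in the statement with $Qy=\hat x$. Let $\bar W:=\E[Q^TW(\Delta)Q]$, and let $\mathcal I$ be the support of $y$. The left side of~\eqref{eq:rounded} equals $(y^i)^T(\bar Wy)^i$, so $(\bar W-[r])y\ge\varepsilon y$ on $\mathcal I$. Choose the entries of $\Gamma$ on $\mathcal I$ to turn these inequalities into equalities. Then $\varepsilon$ is an eigenvalue of $(\bar W-[r]-\Gamma)_{\mathcal I}$. By Lemma~\ref{lem:damp}, \eqref{eq:cert} holds once the other entries of $\Gamma$ are set to a large enough constant.
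\end{proof}

We can now state the guarantee.

\begin{Theorem}\label{thm:main}
Consider the model~\eqref{eq:model}. Suppose that $v\in\R^m$ satisfies one of the following conditions.
\begin{enumerate}
\item For some hierarchical norm, $\mu([c]+W(\Delta)-[v])\le-\eta$ for all admissible $\Delta$.
\item All $n_i\ge2$, and for every smooth periodic $J:\R\to\mathcal J$, every solution of $\dot x=(J(t)-[v])x$ is $O(e^{-\eta t})$.
\end{enumerate}
Then, with $K$ as in~\eqref{eq:K},
\begin{equation}\label{eq:guarantee}
F^*\le K\,w^T(v-v^0).
\end{equation}
In particular, if the graph is strongly connected and $v^0\ge0$, then the gains~\eqref{eq:vstar} are nonnegative and $w^Tv^*\le K\,w^Tv$.
\end{Theorem}
\begin{proof}
Let $r:=v-v^0$, suppose that~\eqref{eq:guarantee} fails, and apply Prop.~\ref{prop:cert}.

Under condition~1), $\mu(W(\Delta)-[r])\le0$. Each $Q$ is an isometry of the norm and commutes with $[r]$. Also $\mu(-\Gamma)\le0$, because $e^{-t\Gamma}$ increases no $|x^i|$ for $t\geq0$. So the left side of~\eqref{eq:cert} is at most $\E\,\mu(W(\Delta)-[r])+\mu(-\Gamma)\le0$, a contradiction.

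Under condition~2), the pairs $(Q,\Delta)$ lie in a product of the connected groups $SO(n_i)$ and a convex set. Take a smooth $1$-periodic path $(Q(t),\Delta(t))$ in this set that rests at each atom for a time close to its probability. Let
\[
Z(t):=Q(t)^TW(\Delta(t))Q(t)-[r]-\Gamma .
\]
If the transitions are short enough, the mean $\bar Z$ of $Z(t)$ has $\alpha(\bar Z)>0$. For $\delta>0$ put $Q_\delta(t):=Q(t/\delta)$ and
\[
J(t):=[c]+\dot Q_\delta Q_\delta^T-Q_\delta\Gamma Q_\delta^T+W(\Delta(t/\delta)).
\]
Since $\dot Q_\delta Q_\delta^T$ is block diagonal and skew-symmetric, $J(t)\in\mathcal J$. The substitution $y:=e^{\eta t}Q_\delta^Tx$ turns the closed loop into $\dot y=Z(t/\delta)y$. Its transition matrix over one period is $I+\delta\bar Z+O(\delta^2)$, which has spectral radius larger than one for small $\delta$. So $e^{\eta t}|x(t)|$ is unbounded for some solution, a contradiction.

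Finally, $w^Tv^*=w^Tv^0+F^*\le Kw^Tv-(K-1)w^Tv^0$.
\end{proof}

If the model is attained by $f$, condition~1) holds for every $v$ that is feasible for~\eqref{eq:problem} with a hierarchical norm. For the networks (b) and (c), the comparison is therefore with the best monotonic norm \emph{for the given network}.

Condition~2) mentions no norm. When all $n_i\geq2$, it holds if $v$ makes each network in the model contracting with rate $\eta$ in some metric uniformly equivalent to the Euclidean one. The metric may depend on time, on the state, and on the network.

\begin{Remark}
For a single network, Thm.~\ref{thm:main} says nothing about non-hierarchical norms. Such norms can certify contraction when no monotonic norm does~\cite{OM1,OM2}.
\end{Remark}

Our last result shows that the growth of $K$ cannot be avoided, even for the scalar networks
\begin{equation}\label{eq:cubic}
f^i(x)=-\eta x_i-x_i^3+\sum_{j\ne i}a_{ij}x_j,\qquad x\in\R^m .
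\end{equation}
These are of type (b), with $v^0=0$.

\begin{Theorem}\label{thm:limits}
Fix $\eta>0$.
\begin{enumerate}
\item There is a $c_0>0$ such that, for arbitrarily large $m$, some network~\eqref{eq:cubic} and weights $w$ admit gains $v\in\R^m_{>0}$ that are feasible with a monotonic norm and satisfy $F^*\ge c_0(\ln m)\,w^Tv$.
\item For networks~\eqref{eq:cubic} with rational $a_{ij}$ and $w=\one$, it is NP-hard to approximate the value of~\eqref{eq:problem} within any constant factor. This holds both when all norms are allowed and when only monotonic norms are allowed.
\end{enumerate}
\end{Theorem}
The appendix contains the proof.

\section{An application}\label{sec:app}
Ref.~\cite{OBM} applied its design to FitzHugh--Nagumo neurons with diffusive coupling. Here we allow couplings of both signs:
\begin{align*}
\dot y_i&=\kappa\big(y_i+z_i-y_i^3/3+u(t)\big)+\sum_{j\ne i}a_{ij}y_j-v_iy_i,\\
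\dot z_i&=-(y_i-a_0+bz_i)/\kappa,
\end{align*}
with $\kappa,b>0$. In the norm $(\sum_ie^{2g_i}(y_i^2+\kappa^2z_i^2))^{1/2}$ the terms linking $y_i$ and $z_i$ cancel, so the measure of the Jacobian is at most
\[
\max\{\kappa+\lambda_{\max}(\sym\tilde A-\diag(v)),\,-b/\kappa\}.
\]
For $\eta\le b/\kappa$, contracting gains are thus obtained from Thm.~\ref{thm:design} with $n_i=1$, $c=\kappa\one$ and $p=0$.

Take $w=\one$, with $\ell\ge2$ excitatory neurons followed by $\ell$ inhibitory ones, and
\[
A=\begin{bmatrix}0&-\gamma_2\one\one^T\\ \gamma_1\one\one^T&I-\one\one^T\end{bmatrix},\qquad\gamma_1,\gamma_2>0 .
\]
Let $e^{g_i}$ be $1$ on the first group and $\sqrt{\gamma_2/\gamma_1}$ on the second. Then $M=\diag(0,I-\one\one^T)$. The vector $r=(0,\one)$ and the matrix $X=\diag(I,(\ell I-\one\one^T)/(\ell-1))$ are feasible in~\eqref{eq:primal} and~\eqref{eq:dual}, with the same value $\ell$. The matrix $N$ is symmetric, hence balanced, so $F^*=\ell$.

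The gains are $\kappa+\eta$ for excitatory neurons and $\kappa+\eta+1$ for inhibitory ones, whatever $\gamma_1$ and $\gamma_2$ are. Balancing the majorant $(|a_{ij}|)$ would spend $\ell(\ell-1)+2\ell^2\sqrt{\gamma_1\gamma_2}$ on the coupling instead of $\ell$.

\section{Conclusion}
Matrix balancing extends from Metzler majorants to signed networks, with a semidefinite program in place of the Perron vector. For the model~\eqref{eq:model}, the resulting effort on the coupling is within a logarithmic factor of the best hierarchical design, and a constant factor is out of reach unless P${}={}$NP.

Our algorithm runs in polynomial time, but it is slower than ordinary balancing, and a fast distributed version would be useful. It also remains open whether another efficient method achieves a factor $o(\ln m)$, and what can be guaranteed for non-Euclidean local norms.

\section*{Appendix: Proof of Thm.~\ref{thm:limits}}
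Both statements follow from one construction, which turns a subspace into a network.

\subsection*{From subspaces to networks}
Divide the coordinates of $\R^{\bar n}$ into $L$ \emph{main} coordinates $1,\dots,L$ and disjoint pairs $(j^+,j^-)$. For a vector $\beta$ indexed by the pairs, let $R_\beta(y):=\sum_j\beta_jy_{j^+}y_{j^-}$. Let $\mathcal P:=\{q\in\R^L_{\ge0}:\sum_iq_i\le1\}$. Given $\lambda\in(0,1)$ and $\bar\beta\ge1$, call a subspace $\mathcal Y\subseteq\R^{\bar n}$ \emph{$(\lambda,\bar\beta)$-thin} if for every $q\in\mathcal P$ there is a $\beta$, with all $|\beta_j|\le\bar\beta$, such that
\[
|y|^2+R_\beta(y)\le\lambda\quad\text{if }y\in\mathcal Y\text{ and }y_i^2\le q_i\text{ for all }i\le L .
\]

Let $P$ be the orthogonal projector onto $\mathcal Y$, and put
\[
T:=\lceil4\bar n\bar\beta^2/\lambda\rceil,\qquad C:=P-T(I-P).
\]
Define a skew-symmetric $S$ by $(Sy)_{j^+}=y_{j^-}$, $(Sy)_{j^-}=-y_{j^+}$, and $(Sy)_i=0$ for $i\le L$. Let $U:=T^{-2}\one\one^T\in\R^{T^2\times T^2}$ and
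\begin{equation}\label{eq:A}
A':=(C+S/\varepsilon)\otimes U .
\end{equation}
Let $A$ be $A'$ with its diagonal set to zero. Its size is $m=\bar nT^2$, and the removed entries have modulus at most $1/T$.

\begin{Lemma}\label{lem:realize}
There is an absolute integer constant $c_1$ such that, if $\mathcal Y$ is $(\lambda,\bar\beta)$-thin and $\varepsilon=T^{-c_1}$, then $\mu(A)\le8\lambda$ for some monotonic norm. Hence $v=8\lambda\one$ is feasible for the network~\eqref{eq:cubic}.
\end{Lemma}
\begin{proof}
For $\pi\in\mathcal P$, let $\beta^\pi$ be the vector that thinness provides for $q_i:=(2\pi_i+4/L)/6$. We first show that
\begin{equation}\label{eq:robust}
y^TCy+R_{\beta^\pi}(y)\le7\lambda
\end{equation}
for every $y\in\R^{\bar n}$ with $|y|\le1$ and $y_i^2\le\pi_i+1/L$ for $i\le L$. Let $e:=y-Py$. If $|e|^2>1/L$, the left side is at most $1+\bar\beta/2-T/L<0$. Otherwise $(Py)_i^2\le6q_i$ for $i\le L$. Since $|R_{\beta^\pi}(y)-R_{\beta^\pi}(Py)|\le\bar\beta|e|$, the left side is then at most $6\lambda+\bar\beta|e|-T|e|^2\le7\lambda$.

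Next we make $\beta$ depend smoothly on $\pi$. Partition $\R^L$ into cubes of side $\rho:=1/(3L)$. On a cube within $\ell_\infty$-distance $\rho$ of $\mathcal P$, use the constant $\beta^{\pi'}$ for some $\pi'\in\mathcal P$ within that distance. On the other cubes use zero. Convolve with a smooth product kernel supported in $[-\rho,\rho]^L$, and call the result $\beta(\pi)$. Its partial derivatives of order at most two are $O(\bar\beta L^2)$. For $\pi\in\mathcal P$, it is an average of vectors $\beta^{\pi'}$ with $\max_i|\pi_i-\pi_i'|\le1/L$. Hence~\eqref{eq:robust} holds with $\beta(\pi)$ whenever $|y|\le1$ and $y_i^2\le\pi_i$ for $i\le L$.

Index $x\in\R^m\setminus\{0\}$ by $(i,l)$, with $i\le\bar n$ and $l\le T^2$. Put
\[
y_i:=T^{-1}\sum_lx_{il},\qquad q_i:=\sum_lx_{il}^2\ge y_i^2,
\]
and $\pi:=(q_1,\dots,q_L)/|x|^2\in\mathcal P$. Define
\[
\Psi(x):=\frac12\sum_j\beta_j(\pi)(q_{j^+}-q_{j^-}),\quad\Phi(x):=|x|^2+\varepsilon\Psi(x).
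\]
The function $\Psi$ is homogeneous of degree two and depends only on the squares $x_{il}^2$. On the unit sphere, it and its first two derivatives are bounded by $T^{O(1)}$. So for large $c_1$ the function $\Phi$ is positive and convex, and $\sqrt\Phi$ is a monotonic norm.

Along $\dot x=(S\otimes U)x$ we have $\dot q_i=2y_i(Sy)_i$. Thus $\pi$ and $|x|$ are constant, and $\dot\Psi=2R_{\beta(\pi)}(y)$. For $|x|=1$ it follows that
\begin{align*}
\nabla\Phi(x)^TA'x&=2y^TCy+2R_{\beta(\pi)}(y)+\varepsilon\nabla\Psi(x)^T(C\otimes U)x\\
&\le14\lambda+\varepsilon T^{O(1)} .
\end{align*}
Now $\mu(A')=\max_{|x|=1}\nabla\Phi(x)^TA'x/(2\Phi(x))$ and $\lambda\ge4/T$, so $\mu(A')\le7.5\lambda$ for large $c_1$. In a monotonic norm, the measure of a diagonal matrix is its largest diagonal entry. Hence $\mu(A)\le7.5\lambda+1/T\le8\lambda$, and the terms $-3x_i^2$ in the Jacobian of~\eqref{eq:cubic} do not increase the measure.
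\end{proof}

Thinness will come from an estimate of Sudakov type. Call a sequence $a_1,\dots,a_k$ \emph{$\tau$-separated} if each $a_l$ has squared distance at least $\tau$ from the span of its predecessors. For a standard Gaussian vector $\xi$ and all large enough $k$,
\begin{equation}\label{eq:gauss}
\Pr\big(\max_l(a_l^T\xi)^2\le\tau\ln k\big)\le\Pr(\xi_1^2\le\ln k)^k\le1/10 .
\end{equation}
Indeed, given the earlier products, $a_l^T\xi$ is Gaussian with variance at least $\tau$, and $\Pr(\xi_1^2>\ln k)$ is of order $(k\ln k)^{-1/2}$.

\subsection*{Proof of statement 1)}
Random vectors are used in a related way to bound Grothendieck constants from below in~\cite{KS,AMMN}. Let $d=2k$ be large and $L:=d^3$. There are nonzero $\xi^1,\dots,\xi^L\in\R^d$ with two properties: $\sum_i|\xi^i|^2\le2dL$, and on every intersection of $d$ half-spaces their empirical measure is within $1/4$ of the Gaussian measure. Indeed, a Gaussian sample has the first property with probability at least $1/2$. By the Vapnik--Chervonenkis inequality~\cite[Thm.~12.5]{DGL}, it fails the second with probability at most $8(L+1)^{d(d+1)}e^{-L/512}$, which tends to zero.

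Let $\Theta$ be the matrix with main rows $\xi^i/\sqrt L$ and, for all $i<l\le d$, the pairs of rows $(e_i,e_l)/d$ and $(e_i+e_l,e_i-e_l)/d$. Then $\bar n\le2d^3$ and $\tr(\Theta^T\Theta)\le3d$. Let $\mathcal Y$ be the range of $\Theta$.

Fix $q\in\mathcal P$. Put $\tau:=3/\ln k$ and $\mathcal K:=\{a:(a^T\xi^i)^2\le Lq_i\text{ for all }i\}$. If $\mathcal K$ contained a $\tau$-separated sequence of length $k$, then~\eqref{eq:gauss} and the second property would give $Lq_i>3$ for at least half of the indices $i$. This is impossible. So a maximal $\tau$-separated sequence in $\mathcal K$ has length less than $k$. The projector $\Pi$ onto the orthogonal complement of its span has rank at least $d/2$, and $|\Pi a|^2\le\tau$ on $\mathcal K$.

Choose $\theta\in(0,6]$ such that $Y:=\theta\Pi-\Theta^T\Theta$ has zero trace. Then $\|Y\|\le3d$ and
\[
a^TYa=\sum_{i<l}\Big(2Y_{il}a_ia_l+\frac{Y_{ii}-Y_{ll}}{d}(a_i^2-a_l^2)\Big).
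\]
This equals $R_\beta(\Theta a)$ for some $\beta$ with $|\beta_j|\le6d^3$. On $\mathcal K$ we get $|\Theta a|^2+R_\beta(\Theta a)=\theta|\Pi a|^2\le6\tau$. Thus $\mathcal Y$ is $(6\tau,6d^3)$-thin. By Lemma~\ref{lem:realize}, $v=48\tau\one$ is feasible with a monotonic norm, and $m=d^{O(1)}$.

It remains to bound $F^*$. Let $X:=\Theta\Theta^T\otimes U$ and $w_i:=X_{ii}>0$. Take $g=0$ and $r_i:=1-A'_{ii}$. Then $[r]-M=I-C\otimes U$ is positive semidefinite and annihilates $X$, so $r$ and $X$ solve~\eqref{eq:primal} and~\eqref{eq:dual}. The two rows in each pair are orthogonal, so $S\Theta\Theta^T$ has zero diagonal. Hence
\[
(N\one-N^T\one)_i=((A-A^T)X)_{ii}=0 .
\]
By Thm.~\ref{thm:design}, $F^*=w^Tr\ge w^T\one/2$. Therefore $F^*/w^Tv\ge(\ln k)/288\ge c_0\ln m$.\hfill$\square$

\subsection*{Proof of statement 2)}
A Smooth Label Cover instance consists of a regular connected graph with vertex set $V$ and, for each edge $e$ and endpoint $u$, a map $\pi_{eu}$ from $\{1,\dots,\nu\}$ to a finite set. A labeling $\ell$ satisfies $e=uu'$ if $\pi_{eu}(\ell(u))=\pi_{eu'}(\ell(u'))$. We use the following theorem of~\cite{GRSW}, in the form stated in~\cite{BRS}.

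\emph{For all $\zeta,\gamma>0$ there are constants $\nu=\nu(\zeta,\gamma)$ and $t=t(\zeta)$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies less than a fraction $\zeta$. This holds for instances in which: (i) every fiber of every $\pi_{eu}$ has at most $t$ elements; (ii) for each $u$, two distinct labels have the same image under $\pi_{eu}$ for at most a fraction $\gamma$ of the edges at $u$; and (iii) every set containing a fraction $\delta$ of the vertices spans at least a fraction $\delta^2/2$ of the edges.}

The encoding of an instance by linear constraints, and the decoding argument below, follow~\cite{GRSW,BRS}.

\emph{Parameters.} Fix a rational $\lambda\in(0,1/12)$, and a $k$ with $\lambda\ln k\ge5$ for which~\eqref{eq:gauss} holds. Call $a\in\R^\nu$ \emph{flat} if $|a|^2\le2$ and all its entries have modulus at most $\delta$. For small enough $\delta=\delta(k,\lambda)$, and for every $\nu$, each $\lambda$-separated sequence of flat vectors $a_l$ has two properties.
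\begin{itemize}
\item If its length is $k$, then $\max_l(a_l^T\xi)^2>5$ for at least half of the $\xi\in\{-1,1\}^\nu$. This follows from~\eqref{eq:gauss} and the Lindeberg central limit theorem in $\R^k$, since the Gram matrices of $\lambda$-separated sequences with $|a_l|^2\le2$ form a compact set.
\item If its length is at most $k$, the projector onto its span has diagonal entries at most $\lambda$. Indeed, Gram--Schmidt gives an orthonormal basis whose entries are bounded by $\delta$ times a function of $k$ and $\lambda$.
\end{itemize}
Put $\zeta:=\lambda^2\delta^4/256$, $D:=32t(\zeta)^2/\delta^2$ and $\gamma:=\lambda^2/(4D^2)$.

\emph{Construction.} Consider the families $(b_u)_{u\in V}$ of vectors in $\R^\nu$ such that
\begin{equation}\label{eq:fibers}
\sum_{i\in\pi_{eu}^{-1}(o)}b_{ui}=\sum_{i\in\pi_{eu'}^{-1}(o)}b_{u'i}
\end{equation}
for every edge $e=uu'$ and every image value $o$. By connectivity, $b_0:=\sum_ib_{ui}$ does not depend on $u$. Let $L:=2^\nu|V|$. Map such a family to the vector $y$ with main coordinates $b_u^T\xi/\sqrt L$, for $u\in V$ and $\xi\in\{-1,1\}^\nu$, and with pairs $\lambda(b_{ui},b_{ul})/\sqrt L$, for $u\in V$ and $i<l$. The image $\mathcal Y$ is a rational subspace, and $\bar n\le2L$. Build $A$ from~\eqref{eq:A} with the parameters $(12\lambda,6L/\lambda^2)$. This takes polynomial time.

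\emph{Satisfiable instances.} Let $\ell$ satisfy all edges, and take $b_u=\sqrt L\,e_{\ell(u)}$. The resulting $y\in\mathcal Y$ has main entries $\pm1$, its other entries lie in $\{0,\lambda\}$, and every pair contains a zero. Let $x:=y\otimes\one$, with support $\mathcal I$. Then $A_{\mathcal I}$ is symmetric, because $S$ vanishes on the support of $y$.

Let $v$ be feasible for~\eqref{eq:problem} with any norm. The cubic terms in~\eqref{eq:cubic} give $\alpha(A-[v]-\Gamma)\le0$ for every diagonal $\Gamma\succeq0$. By Lemma~\ref{lem:damp}, every principal submatrix of $A-[v]$ has nonpositive spectral abscissa. Hence $v\ge0$ and $(A-[v])_{\mathcal I}\preceq0$, so
\[
\one^Tv\ge x^T[v]x\ge x^TAx\ge(1-1/T)|x|^2\ge m/4 .
\]

\emph{Instances of value less than $\zeta$.} We show that $\mathcal Y$ is $(12\lambda,6L/\lambda^2)$-thin. Fix $q\in\mathcal P$. Let $V_0$ be the set of vertices $u$ for which the mean of $Lq_{u\xi}$ over $\xi$ is at most $2$. Then $|V_0|\ge|V|/2$. For $u\in V_0$ let
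\[
\mathcal K_u:=\{a:(a^T\xi)^2\le Lq_{u\xi}\text{ for all }\xi\}.
\]
Averaging over $\xi$ shows that $|a|^2\le2$ on $\mathcal K_u$. By the first property above, a maximal $\lambda$-separated sequence of flat vectors in $\mathcal K_u$ has length less than $k$. Let $\Pi_u$ be the projector onto its span, and let $Y_u$ be $I-\Pi_u$ with its diagonal entries replaced by ones. By maximality and the second property, $a^TY_ua\le3\lambda$ for flat $a\in\mathcal K_u$, and $a^TY_ua\le4$ for all $a\in\mathcal K_u$.

Now let $y\in\mathcal Y$ satisfy $y_i^2\le q_i$ for $i\le L$, so that $b_u\in\mathcal K_u$ for $u\in V_0$. Let $V_1$ be the set of $u\in V_0$ with $b_u$ not flat. We claim that $|V_1|\le\lambda|V|$.

Suppose not. For $u\in V_1$, call label $i$ \emph{visible} if $|b_{ui}|\ge\delta/(4t)$. There are at most $D$ such labels. By (ii), (iii) and regularity, at least a fraction $\lambda^2/2-\gamma D^2=\lambda^2/4$ of the edges lie in $V_1$ and have both maps injective on the visible labels. On such an edge $uu'$, pick $i$ with $|b_{ui}|>\delta$. By (i), the sum~\eqref{eq:fibers} over the fiber containing $i$ has modulus greater than $3\delta/4$. The matching fiber at $u'$ therefore contains a label $l$ with $|b_{u'l}|>\delta/2$. Label each $u\in V_1$ independently and uniformly from its at most $8/\delta^2$ labels with $|b_{ui}|>\delta/2$. The expected fraction of satisfied edges is at least $(\lambda^2/4)(\delta^2/8)^2=\zeta$, a contradiction.

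The claim gives
\[
\frac1{|V_0|}\sum_{u\in V_0}b_u^TY_ub_u\le3\lambda+8\lambda .
\]
The main coordinates contribute $|V|^{-1}\sum_u|b_u|^2\le1$ to $|y|^2$, so the pairs contribute at most $\lambda$. Both $b_u^TY_ub_u$ and $|b_u|^2$ equal $b_0^2$ plus a combination of the products $b_{ui}b_{ul}$, $i<l$. Therefore
\[
\frac1{|V_0|}\sum_{u\in V_0}b_u^TY_ub_u-\frac1{|V|}\sum_{u\in V}|b_u|^2=R_\beta(y),
\]
where $\beta$ depends only on $q$ and $|\beta_j|\le6L/\lambda^2$. Thus $|y|^2+R_\beta(y)\le12\lambda$, which is the required thinness. By Lemma~\ref{lem:realize}, the effort $96\lambda m$ is achieved with a monotonic norm.

The optimal efforts in the two cases differ by a factor of at least $1/(384\lambda)$, and $\lambda$ can be arbitrarily small.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{LS} W. Lohmiller and J.-J. E. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol.~34, pp.~683--696, 1998.
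\bibitem{Strom} T. Str\"om, ``On logarithmic norms,'' \emph{SIAM J. Numer. Anal.}, vol.~12, pp.~741--753, 1975.
\bibitem{Russo} G. Russo, M. di Bernardo, and E. D. Sontag, ``A contraction approach to the hierarchical analysis and design of networked systems,'' \emph{IEEE Trans. Automat. Control}, vol.~58, pp.~1328--1331, 2013.
\bibitem{Ma} Q. Ma, Y.-Y. Liu, and A. Olshevsky, ``Optimal lockdown for pandemic control,'' arXiv:2010.12923.
\bibitem{OBM} R. Ofir, F. Bullo, and M. Margaliot, ``Minimum effort decentralized control design for contracting network systems,'' \emph{IEEE Control Systems Letters}, vol.~6, pp.~2731--2736, 2022. arXiv:2203.10392.
\bibitem{Gokhale} A. Gokhale, A. V. Proskurnikov, Y. Kawano, and F. Bullo, ``Contracting neural networks: Sharp LMI conditions with applications to integral control and deep learning,'' arXiv:2604.00119, 2026.
\bibitem{OM1} R. Ofir and M. Margaliot, ``Orthant-monotonic norms and admissible matrix measures,'' arXiv:2605.24567, 2026.
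\bibitem{OM2} R. Ofir and M. Margaliot, ``Contraction with respect to the maximum subset-sum norm: theory and applications,'' arXiv:2612.34480, 2026.
\bibitem{SO} R. S. Sezginer and M. L. Overton, ``The largest singular value of $e^XA_0e^{-X}$ is convex on convex sets of commuting matrices,'' \emph{IEEE Trans. Automat. Control}, vol.~35, pp.~229--230, 1990.
\bibitem{BBP} G. P. Barker, A. Berman, and R. J. Plemmons, ``Positive diagonal solutions to the Lyapunov equations,'' \emph{Linear Multilinear Algebra}, vol.~5, pp.~249--256, 1978.
\bibitem{Kra} J. F. B. M. Kraaijevanger, ``A characterization of Lyapunov diagonal stability using Hadamard products,'' \emph{Linear Algebra Appl.}, vol.~151, pp.~245--254, 1991.
\bibitem{AMMN} N. Alon, K. Makarychev, Y. Makarychev, and A. Naor, ``Quadratic forms on graphs,'' \emph{Invent. Math.}, vol.~163, pp.~499--522, 2006.
\bibitem{JJ} W. B. Johnson and L. Jones, ``Every $L_p$ operator is an $L_2$ operator,'' \emph{Proc. Amer. Math. Soc.}, vol.~72, pp.~309--312, 1978.
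\bibitem{Pisier} G. Pisier, ``Grothendieck's theorem, past and present,'' \emph{Bull. Amer. Math. Soc.}, vol.~49, pp.~237--323, 2012.
\bibitem{BSW} F. L. Bauer, J. Stoer, and C. Witzgall, ``Absolute and monotonic norms,'' \emph{Numer. Math.}, vol.~3, pp.~257--264, 1961.
\bibitem{Krivine} J.-L. Krivine, ``Constantes de Grothendieck et fonctions de type positif sur les sph\`eres,'' \emph{Adv. Math.}, vol.~31, pp.~16--30, 1979.
\bibitem{GW} M. X. Goemans and D. P. Williamson, ``Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming,'' \emph{J. ACM}, vol.~42, pp.~1115--1145, 1995.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{KS} B. S. Kashin and S. J. Szarek, ``On the Gram matrices of systems of uniformly bounded functions,'' \emph{Proc. Steklov Inst. Math.}, vol.~243, pp.~227--233, 2003.
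\bibitem{DGL} L. Devroye, L. Gy\"orfi, and G. Lugosi, \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
\bibitem{GRSW} V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, ``Bypassing UGC from some optimal geometric inapproximability results,'' \emph{ACM Trans. Algorithms}, vol.~12, no.~1, 2016.
\bibitem{BRS} J. Bri\"et, O. Regev, and R. Saket, ``Tight hardness of the non-commutative Grothendieck problem,'' \emph{Theory of Computing}, vol.~13, no.~15, 2017.
\end{thebibliography}
\end{document}
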